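# Uniform PAM with Treating Interference as Noise and Time Sharing Is Within the Shaping Loss of the Gaussian Broadcast Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-user real Gaussian broadcast channel (GBC) when the transmitter adds independent, uniformly distributed pulse amplitude modulation (PAM) symbols and each receiver treats interference as noise (TIN). With time sharing and a power constraint averaged over the slots, we show that the entire capacity region is achieved to within $\frac12\log_2\frac{\pi e}{6}\approx0.2546$ bit per user, for every $K$ and all channel gains. No smaller constant holds for this class of schemes. Without time sharing, the gap is at most one bit per user, and its worst-case value is at least half a bit when $K\ge2$.

**Index Terms.** Gaussian broadcast channel, pulse amplitude modulation, shaping loss, treating interference as noise.

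## I. Introduction

The classical capacity-achieving strategy for the GBC superimposes Gaussian codewords and lets each receiver cancel the messages of all weaker users [1]. A downlink built on finite constellations and single-user decoders is simpler to implement. It is therefore natural to ask how much rate this simplicity costs.

Dytso, Tuninetti and Devroye [2] showed that discrete interference can be much less harmful under TIN than Gaussian interference. For the $K$-user GBC, Shieh and Huang [3] obtained a constant gap with PAM and TIN, and Qiu, Huang, Shieh and Yuan [4] extended the construction to lattice partitions. These results concern a discrete family of rate points. As stated in [5, Prop. 5.1], the per-user guarantee is about $2.55$ bits for PAM and approaches $2.29$ bits for the best shaping lattices. The closest work is that of Shao and Qiu [6], who treat the whole two-user region. On the time-shared part of their region, the bounds are $2.960$ and $4.160$ bits for the two users. They leave more than two users as future work.

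All these constants are far above the $0.2546$-bit shaping loss that uniform PAM suffers with a single user [7]. Scalar dirty-paper precoding is known to lose no more than this amount [8], and with probabilistic shaping it reaches capacity [9]. However, precoding makes each user's signal a nonlinear function of other users' signals, so it lies outside the class considered in [3], [6].

In this paper, we show that the shaping loss is exactly the worst-case per-user gap of superimposed uniform PAM with TIN, for any number of users, when time sharing (TS) is allowed and the slots may have different powers. We also prove a one-bit gap with neither TS nor power variation. The main construction leaves a small guard space between the clusters of each layer. The rate gained from this space pays for rounding the constellation sizes to integers.

The proof borrows the minimum mean-square error (MMSE) scaling of Erez and Zamir [10], the marginal utility functions of Tse [11], and a one-dimensional case of the entropy contraction theorem of Aishwarya and Li [12]. One step requires evaluating an elementary formula at fifteen points, listed in Table I.

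*Notations:* Random variables are set in sans serif, and $t^+=\max(t,0)$. Rates are in nats unless bits are specified. We write
$$s=\tfrac12\ln\tfrac{\pi e}{6},\qquad 2s=0.35297\ldots$$

## II. System Model

After division by its channel gain, receiver $k\in\{1,\dots,K\}$ observes
$$\mathsf Y_k=\mathsf X_1+\dots+\mathsf X_K+\mathsf Z_k,\qquad \mathsf Z_k\sim\mathcal N(0,N_k),$$
where $0<N_1\le\dots\le N_K$. The transmit power, averaged over the block, is at most $P$. The capacity region $\mathcal C$ consists of the nonnegative tuples satisfying
$$R_k\le\frac12\ln\frac{z_k+N_k}{z_{k-1}+N_k}\quad\text{for all }k,\tag{1}$$
for some $0=z_0\le z_1\le\dots\le z_K=P$ [1].

Let $\mathrm{PAM}(M,d)$ be the uniform law on $M$ points with spacing $d$ and mean zero. Its variance is $d^2(M^2-1)/12$. A *configuration* $c$ is a choice of independent $\mathsf X_k\sim\mathrm{PAM}(M_k,d_k)$. User $k$ is *silent* if $M_k=1$ and *active* otherwise. With i.i.d. codebooks and TIN decoding, $c$ achieves the rates $I_k(c)=I(\mathsf X_k;\mathsf Y_k)$ using power $p(c)=\sum_k\mathrm{Var}(\mathsf X_k)$.

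We consider the closures of two sets of nonnegative rate tuples:

- $\mathcal R_0$ (no TS): $R_k\le I_k(c)$ for a single configuration with $p(c)\le P$.
- $\mathcal R_{\rm TS}$: $R_k\le\sum_iw_iI_k(c_i)$ for finitely many configurations and time fractions $w_i$ with $\sum_iw_ip(c_i)\le P$.

## III. Proposed Scheme and the Main Results

### A. Proposed Signaling and Minimum Distance Analysis

To each active user we assign a *layer* $(M,d,\gamma)$. The user sends $\mathrm{PAM}(M,d)$, the number $\gamma\ge0$ is a guard factor, and
$$L=Md(1+\gamma)$$
is the *period* of the layer. Layers are ordered by user index, with the strongest user at the bottom. A configuration is a *stack* if the spacing of each layer is at least the period of the layer just below it.

**Example 1.** Let the bottom layer be $(2,1,0.1)$ and let the next layer have spacing $2.2$. Points within a cluster are then at distance $1$, and adjacent clusters are at distance $1.2$.

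**Lemma 1.** Fix a layer $(M,d,\gamma)$ of a stack, with symbol $\mathsf X$. Let $\mathsf S$ and $\mathsf T$ be the sums of the layers below and above it. Then:

- the support of $\mathsf X+\mathsf S$ has diameter less than $Md$;
- distinct values of $\mathsf T$ are at least $L$ apart;
- $\mathrm{Var}(\mathsf S)\le d^2/12$ and $\mathrm{Var}(\mathsf X+\mathsf S)\le M^2d^2/12$.

*Proof.* Consecutive layers satisfy $(M_i-1)d_i\le d_{i+1}-d_i$ and $(M_i^2-1)d_i^2\le d_{i+1}^2-d_i^2$. Telescoping gives the diameter and variance bounds. For two values of $\mathsf T$, consider the highest layer in which they differ and telescope the first inequality over the layers of $\mathsf T$ below it. ∎

### B. Main Results

**Definition 1.** A region is *within $\Delta$* of $\mathcal C$ if it contains $((R_1-\Delta)^+,\dots,(R_K-\Delta)^+)$ for every $R\in\mathcal C$.

**Theorem 1.** For every $K$, $P$ and $N_1,\dots,N_K$, the region $\mathcal R_{\rm TS}$ is within
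$$\Delta^*=\tfrac12\log_2\tfrac{\pi e}{6}=0.2546\ldots\text{ bit}$$
of $\mathcal C$. Conversely, for every $K$ and $\Delta<\Delta^*$, there is a channel for which $\mathcal R_{\rm TS}$ is not within $\Delta$ of $\mathcal C$.

**Theorem 2.** For every $K$, $P$ and $N_1,\dots,N_K$, the region $\mathcal R_0$ is within one bit of $\mathcal C$. For every $K\ge2$ and $\Delta<\frac12$ bit, there is a channel for which $\mathcal R_0$ is not within $\Delta$ of $\mathcal C$.

**Remark 1.** The block-average power constraint is the one imposed in [6], but the scheme of [6] uses the same power in every slot. Our proof of Theorem 1 uses unequal slot powers, and we do not claim $\Delta^*$ for equal ones. Theorem 2 uses a single slot, so it improves the bounds of [6] without this freedom. Its converse also shows that $\Delta^*$ cannot be attained without TS when $K\ge2$.

## IV. Proof of Theorem 1

We first bound the rate of one layer, then show how to choose one layer, and finally build the stack from the bottom up.

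### A. Achievable Rate Analysis

Fix a layer $(M,d,\gamma)$ whose receiver observes $\mathsf Y=\mathsf T+\mathsf X+\mathsf S+\mathsf Z$, where $\mathrm{Var}(\mathsf Z)=N$. Put
$$m=M^2-1,\qquad v=\mathrm{Var}(\mathsf S)+N,\qquad x=\mathrm{Var}(\mathsf X)/v.$$
Define the effective error $\mathsf E=\mathsf S+\mathsf Z-\gamma\mathsf X$, whose variance is $\sigma^2=v(1+\gamma^2x)$. Let
$$\tilde d=d(1+\gamma),\qquad\omega=2\pi/\tilde d,\qquad q=e^{-\omega^2\sigma^2/2}.$$
Then
$$q^2=\exp\Big(-\frac{\pi^2}{3}\,\frac{m(1+\gamma^2x)}{x(1+\gamma)^2}\Big).\tag{2}$$
With $\vartheta(t)=1+2\sum_{n\ge1}q^{n^2}\cos n\omega t$, set
$$G=\frac12\ln\frac{M^2x(1+\gamma)^2}{m(1+x)(1+\gamma^2x)},\qquad\Psi=\mathbb E\ln\vartheta(\mathsf E).\tag{3}$$
Neither $G$ nor $\Psi$ depends on the higher layers.

**Lemma 2.** In any stack and for any $N>0$,
$$I(\mathsf X;\mathsf Y)\ge\tfrac12\ln(1+x)-s+G-\Psi.$$

*Proof.* Let $\mathsf T'=iL$ when $\mathsf T$ takes its $i$th smallest value, and let $\mathsf Y'=\mathsf T'+\mathsf X+\mathsf S+\mathsf Z$. By Lemma 1, both $\mathsf T'+\mathsf X+\mathsf S$ and $\mathsf T-\mathsf T'$ are nondecreasing functions of $\mathsf T+\mathsf X+\mathsf S$. Lemma 5 in Appendix A therefore gives $h(\mathsf Y)\ge h(\mathsf Y')$. Hence
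$$\begin{aligned}I(\mathsf X;\mathsf Y)&=h(\mathsf Y)-h(\mathsf T+\mathsf S+\mathsf Z)\\&\ge h(\mathsf Y')-h(\mathsf S+\mathsf Z)-H(\mathsf T)\\&=\ln M-H(\mathsf T',\mathsf X\mid\mathsf Y').\end{aligned}$$

The variable $\mathsf B=\mathsf T'+(1+\gamma)\mathsf X$ determines $(\mathsf T',\mathsf X)$ and lies in a coset of $\tilde d\,\mathbb Z$. Moreover, $\mathsf Y'=\mathsf B+\mathsf E$. We bound $H(\mathsf B\mid\mathsf Y')$ by the cross-entropy with respect to the law that gives each coset point $t$ a weight proportional to $e^{-(\mathsf Y'-t)^2/2\sigma^2}$. By Poisson summation, these weights sum to $\sqrt{2\pi}\,\sigma\,\vartheta(\mathsf E)/\tilde d$. Thus
$$H(\mathsf B\mid\mathsf Y')\le\tfrac12\ln(2\pi e\sigma^2/\tilde d^{\,2})+\Psi.$$
Substituting $d^2=12xv/m$ completes the proof. ∎

To bound $\Psi$, we need some information about the lower layers. Let $(M',d',\gamma')$ be the layer just below, with period $L'$ and variance $V'$. Put
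$$D'=d'^2/12,\qquad b=L'^2/(12v).$$
If there is no lower layer, put $b=0$. The stacking condition $d\ge L'$ is equivalent to $x\ge bm$.

We call the lower layers *admissible* for the current user if there are none, or if
$$\gamma'\le0.1,\qquad b\le1.1,\qquad v-V'\ge1.29D',\tag{4}$$
$$M'=2\ \Longrightarrow\ \gamma'=0.1\ \text{ and }\ v-V'\ge2D'.\tag{5}$$

**Lemma 3.** Suppose that the lower layers are admissible, $x\ge bm$, $\gamma\le0.1$, $2M\gamma\le1+\gamma$ and $q^2\le0.066$. Suppose also that one of the following holds:

- *(tight)* $x=bm$;
- *(loose)* $b\le0.87$, $x\le m$, and either $\gamma=0.1$ or $q^2\le0.025$.

Then
$$\Psi\le\bar\Psi:=q^2\Big[\frac{2\kappa(u_0)-1}{1-q^2}+\eta+0.21q\Big],\tag{6}$$
where
$$\kappa(u)=e^{\pi^2u^2/8}\cos\frac{\pi u}2,\qquad u_0=\frac{10\sqrt{bm/x}}{11(1+\gamma)}.$$
Here $\eta=25q^4$ if $\gamma=0.1$, and $\eta=\max(25q^4,0.091)$ otherwise.

The proof is in Appendix B.

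### B. Gap Analysis for a Single Layer

The optimization in Section IV-C prescribes a target $\hat r$ for $1+x$. Missing the target by a factor $\beta$ will cost at most
$$\ell(\beta)=\tfrac12(\beta-1-\ln\beta).$$
The next lemma shows that $G-\Psi$ can cover this cost. Define
$$\Lambda=\frac{L^2}{12v}=\frac{M^2x(1+\gamma)^2}{m},\qquad a_0(\hat r)=\begin{cases}2,&\hat r\le6.5,\\1.7,&6.5<\hat r\le11.1,\\1.42,&\hat r>11.1.\end{cases}$$

**Lemma 4.** Let the lower layers be admissible. Let $\hat r>2.65$, and assume $\hat r>7.5$ if $b>1$. Then there is a layer with $x\ge bm$ such that, with $\beta=(1+x)/\hat r$:

(a) $G-\Psi\ge\ell(\beta)$.

(b) $\gamma\le0.1$, $x\le1.1m$, $\beta\ge0.62$ and $\Lambda\le1.1\,(x+a_0(\hat r))$.

(c) If $M=2$, then $\gamma=0.1$, $x\le3$ and $\hat r\le6.5$. If $M\ge3$, then $\beta\le1.45$ and $\Lambda\le1.2(1+x)$.

*Proof.* Write $r_M=1+b(M^2-1)$.

*Case 1: Small targets.* We use a row of Table I whose ranges contain $b$ and $\beta$.

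**Table I. Layers for small targets**

| Row | $b$ | $M$ | $\gamma$ | $x$ | $G-\bar\Psi\ge$ | Range of $\beta$ | $\ell(\beta)\le$ |
|---|---|---|---|---|---|---|---|
| 1 | [0, 0.7] | 2 | 0.1 | 2.4 | 0.0194 | [0.76, 1.29] | 0.0177 |
| 2 | [0, 0.7] | 2 | 0.1 | 2.8 | 0.0144 | [0.78, 1] | 0.0143 |
| 3 | (0.7, 0.87] | 2 | 0.1 | 2.7 | 0.0361 | [0.67, 1.40] | 0.0353 |
| 4 | (0.87, 1] | 2 | 0.1 | $3b$ | 0.0501; 0.0555 | [0.62, 1.51] | 0.0491 |
| 5 | [0, 0.7] | 3 | 0.1 | 5.6 | 0.0274 | [0.72, 1.36] | 0.0263 |
| 6 | (0.7, 0.87] | 3 | 0.1 | $8b$ | 0.0399; 0.0417 | [0.72, 1.45] | 0.0393 |
| 7 | (0.87, 1] | 3 | 0.07 | $8b$ | 0.0336; 0.0339 | [0.72, 1.40] | 0.0318 |
| 8 | (1, 1.1] | 3 | 0.06 | $8b$ | 0.0321; 0.0309 | [0.72, 1.35] | 0.0250 |
| 9 | [0, 0.7] | 4 | 0.08 | 10.5 | 0.0158 | [0.78, 1.26] | 0.0145 |
| 10 | (0.7, 1.1] | 4 | 0.05 | $15b$ | 0.0204; 0.0194 | [0.76, 1.30] | 0.0189 |

Lemma 3 applies to every row; in particular, $q^2<0.065$ throughout. The sixth column is obtained by substitution in (2), (3) and (6), as follows.

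In rows with fixed $x$, we evaluate at the left endpoint of the range of $b$. This is the worst case because $\kappa$ decreases on $[0,1]$.

In rows with $x=bm$, we list the values at both endpoints. This suffices because $G-\bar\Psi$ is concave in $x$ there. Indeed, for $x\le16.5$,
$$2G''\le-x^{-2}+(1+x)^{-2}+\gamma^4<0.$$
Also, $u_0$ is constant with $\kappa(u_0)>1/2$, so $\bar\Psi$ is convex and increasing in $q^2$. Finally, $q^2$ is proportional to $e^{-C/x}$ with $C/x=\pi^2/(3b(1+\gamma)^2)>2$, so it is convex in $x$.

Since $\ell$ is convex, its maximum over each range of $\beta$ is at an endpoint. Comparing the sixth and eighth columns proves (a).

Statements (b) and (c) follow by substituting the largest $x$ of each row. The bound on $\Lambda$ in (b) uses $a_0=2$ in rows 1–4, where $\hat r\le4/0.62<6.5$. It uses $a_0\ge1.7$ in row 6, where $\hat r\le7.96/0.72<11.1$. All other rows need only $a_0\ge1.42$.

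We now check which targets the table covers.

- For $b\le0.7$, rows 1, 2, 5 and 9 cover $[2.64,4.47]$, $[3.8,4.87]$, $[4.86,9.16]$ and $[9.13,14.7]$.
- For $0.7<b\le0.87$, row 3 covers $[2.65,5.52]$, and row 6 starts at $r_3/1.45<5.5$.
- For $0.87<b\le1$, row 4 starts at $r_2/1.51<2.65$. It meets row 7 because $r_3/r_2\le9/4<1.40/0.62$.
- For $b>1$, row 8 starts at $r_3/1.35<7.5$.
- Rows 6–8 meet row 10 because $r_4/r_3\le17.5/9.8<1.30/0.72$. Row 10 ends at $r_4/0.76>15$.

Every remaining target satisfies $\hat r>14.7$ and $\hat r\ge r_5e^{-1/5}$. The second inequality follows from $r_5\le17.8$ when $b\le0.7$, and from $r_5/r_4\le27.4/17.5<e^{1/5}/0.76$ otherwise.

*Case 2: Large targets.* First let $b>0$. We claim that consecutive intervals $[r_Me^{-1/M},r_Me^{1/M}]$, $M\ge5$, overlap. The ratio $r_{M+1}/r_M$ is largest at $b=1.1$, so
$$\ln\frac{r_{M+1}}{r_M}\le\int_M^{M+1}\frac{2t\,dt}{t^2-1/11}\le2\ln\Big(1+\frac1M\Big)+\frac{2}{M(11M^2-1)}.$$
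The error formula for the trapezoidal rule gives
$$2\ln\Big(1+\frac1M\Big)\le\frac1M+\frac1{M+1}-\frac1{3(M+1)^3}.$$
The claim follows because $6(M+1)^3\le M(11M^2-1)$ for $M\ge5$.

We can therefore choose $M\ge5$ and $x=bm$ with $|\ln\beta|\le1/M$. If $b=0$, we instead choose $x=\hat r-1$ and any $M>\hat r$. In both cases $r:=1+x>14.7e^{-1/5}>12$.

Take the MMSE value $\gamma=1/x$. Then
$$G=\tfrac12\ln\frac{M^2}{m}\ge\frac1{2M^2},\qquad\Lambda\le\frac{25}{24}\frac{(1+x)^2}{x}.$$
Since $x>11$, statements (b) and (c) follow. We next show that $\Psi\le0.22/m$.

Suppose that $2M\le r$, which implies $b>0$. Put $y=m/r=1/(b+1/m)\ge0.875$. Then $q^2=e^{-\pi^2y/3}<0.0563$, and the tight case of Lemma 3 applies with $\eta=0.091$ and $u_0=\frac{10}{11}(1-1/r)$.

The function $\kappa$ is concave on $[0,1]$, because $-\kappa'(u)=\frac\pi2(\sin t-t\cos t)e^{t^2/2}$ increases with $t=\pi u/2$. Its tangent at $10/11$ gives $2\kappa(u_0)\le0.78902+6.23/r$. Also, $(1-q^2)(0.091+0.21q)\le0.13295$. Since $m\ge24$,
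$$m\Psi\le\frac{6.23y-0.078m}{e^{\pi^2y/3}-1}\le\frac{6.23y-1.87}{e^{\pi^2y/3}-1}<0.22.$$
The last fraction decreases for $y\ge0.875$ and equals $0.213\ldots$ at that point.

Suppose instead that $2M>r$. Then $M\ge7$ and $x/m<2/M$. Put $q_0=e^{-\omega^2v/2}\ge q$, so that
$$q_0^2=\exp\Big(-\frac{\pi^2m}{3x(1+\gamma)^2}\Big)\le e^{-M}.$$
Applying (13) of Appendix B to the lower layers gives $|\mathbb E\cos\omega\mathsf E|\le q_0$. Therefore
$$\Psi\le\mathbb E\,\vartheta(\mathsf E)-1\le2qq_0+2\sum_{n\ge2}q^{n^2}\le3e^{-M}\le0.22/m.$$

In both cases,
$$G-\Psi\ge\frac{0.5-0.22\cdot25/24}{M^2}>\frac{0.27}{M^2}.$$
Since $\ell(e^t)\le0.268t^2$ for $|t|\le1/5$, statement (a) follows. ∎

### C. Gap Analysis for the Time Sharing Region

We show that for all weights $\mu_k\ge0$, every $\lambda>0$ and every $R\in\mathcal C$, some stack $c$ satisfies
$$\sum_k\mu_kI_k(c)-\lambda p(c)\ge\sum_k\mu_k(R_k-s)-\lambda P.\tag{7}$$

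*1) Selection of users.* Following [11], put $g_k(t)=\mu_k/(2(t+N_k))$. For a set $A$ of users, let
$$U_A=\int_0^\infty\Big(\max_{k\in A}g_k(t)-\lambda\Big)^+dt,\qquad U_\emptyset=0.$$
By (1), $\mu_kR_k\le\int_{z_{k-1}}^{z_k}g_k$. Hence $\sum_k\mu_kR_k-\lambda P\le U_{\{1,\dots,K\}}$.

Choose a smallest set $A$ maximizing $U_A-s\sum_{k\in A}\mu_k$, and silence all other users. It suffices to construct a stack with
$$U_A\le\sum_{k\in A}\mu_k(I_k(c)+s)-\lambda p(c).\tag{8}$$
The choice of $A$ also ensures that
$$U_A-U_{A\setminus\{j\}}>s\mu_j\qquad(j\in A).\tag{9}$$

Relabel the users of $A$ as $1,\dots,|A|$, keeping their order. Define
$$W_k=\max(\lambda,g_{k+1},\dots,g_{|A|}),\qquad\Phi_k(z)=\int_z^\infty(W_k(t)-\lambda)\,dt.$$
Thus $\Phi_0(0)=U_A$ and $\Phi_{|A|}=0$.

Because the noise variances are ordered, $g_k/W_k$ is nonincreasing. It tends to zero, and by (9) it exceeds one somewhere. Hence there is $z_k^*>0$ such that $g_k>W_k$ exactly on $[0,z_k^*)$, with equality at $z_k^*$.

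*2) Construction of the stack.* We process the users in increasing order. Suppose that the layers placed before user $k$ have total power $z$. If
$$\Phi_{k-1}(z)-\Phi_k(z)=\int_z^\infty(g_k-W_k)^+\le s\mu_k,\tag{10}$$
we silence user $k$.

Otherwise $z<z_k^*$. Put $v=z+N_k$ and $\hat r=(z_k^*+N_k)/v$. On $[z,z_k^*]$ we have $W_k\ge g_k(z_k^*)$. The integral in (10) is therefore at most $\mu_kf(\hat r)/2$, where
$$f(r)=\ln r-1+1/r.$$
As $f$ increases on $[1,\infty)$ and $f(2.65)<0.352<2s$, we obtain $\hat r>2.65$.

We give user $k$ the layer of Lemma 4, whose other hypotheses are verified in steps 3 and 4. The new total power is $z'=z+xv$, and $z'+N_k=\beta(z_k^*+N_k)$. Then
$$\begin{aligned}\Phi_{k-1}(z)-\Phi_k(z')&=\int_z^{z'}(g_k-\lambda)+\int_{z_k^*}^{z'}(W_k-g_k)\\&\le\mu_k\big[\tfrac12\ln(1+x)+\ell(\beta)\big]-\lambda xv\\&\le\mu_k(I_k(c)+s)-\lambda\,\mathrm{Var}(\mathsf X_k).\end{aligned}\tag{11}$$
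The first inequality uses $\int_{z_k^*}^{z'}W_k\le(z'-z_k^*)g_k(z_k^*)$. This holds for either sign of $z'-z_k^*$, since $W_k$ is nonincreasing. The second inequality uses Lemmas 2 and 4(a). Summing (10) over the silent users and (11) over the active users gives (8).

*3) Admissibility.* The first active user has $b=0$, so there is nothing to check. Let $k<j$ be consecutive active users, and keep the notation of step 2 for user $k$. Put $a=(z+N_j)/v$. User $j$ then has
$$v_j=z'+N_j=(x+a)v,\qquad b_j=\frac{\Lambda}{x+a}.$$
Since $\hat r_j>2.65$ and $\beta\ge0.62$,
$$z_j^*+N_j>2.65(z'+N_j)\ge2.65\cdot0.62\,(z_k^*+N_j).$$
Thus $z_j^*>z_k^*$, and so $g_j>W_j$ at $z_k^*$. It follows that $g_i(z_k^*)=W_k(z_k^*)=g_k(z_k^*)$ for some $i$ with $k<i\le j$.

Put $a_i=(z+N_i)/v\le a$. The integral in (10) is at most $\int_z^{z_k^*}(g_k-g_i)=\mu_kF(\hat r,a_i)/2$, where
$$F(r,a)=\int_1^r\frac{(a-1)(1-y/r)}{y(y+a-1)}\,dy=\ln r-\frac{r+a-1}{r}\ln\frac{r+a-1}{a}.$$
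The integral form shows that $F$ is nondecreasing in both arguments. Hence $F(\hat r,a)>2s$. On the other hand,
$$F(6.5,2)<0.347,\qquad F(11.1,1.7)<0.348,\qquad F(\infty,1.42)=\ln1.42<0.351.$$
Therefore $a>a_0(\hat r)$, and Lemma 4(b) gives $b_j\le1.1$.

From the viewpoint of user $j$, we have $(v_j-V')/D'=am/x$. This is at least $1.42/1.1>1.29$, and it is at least $2$ when $M=2$. Together with the bounds on $\gamma$ in Lemma 4, this proves (4) and (5).

*4) The case $b_j>1$.* We must show that $\hat r_j>7.5$. If $M=2$, then $\Lambda=4.84x/3<x+2$, which gives $b_j<1$. So $M\ge3$, and Lemma 4(c) gives $x+a<\Lambda\le1.2(1+x)$. Consequently,
$$N_j-N_k<0.2(z'+N_k)\le0.29(z_k^*+N_k),\qquad\epsilon:=\frac{N_j-N_k}{z_k^*+N_j}<0.225.$$

We bound the left side of (9). Removing user $j$ changes the integrand of $U_A$ only on $[z_k^*,z_j^*]$. On this interval, the maximum of $\lambda$ and the remaining functions is at least $\max(g_k(t),g_j(z_j^*))$. Moreover, $g_k(z_k^*)\ge g_j(z_k^*)$ gives $\mu_k\ge(1-\epsilon)\mu_j$.

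Substitute $y=(t+N_j)/(z_k^*+N_j)$, which ranges over an interval $[1,r^*]$. Use $g_k$ up to $y_0=\epsilon+(1-\epsilon)r^*$ and the constant $g_j(z_j^*)$ afterwards. Then (9) yields
$$2s<\ln r^*-(1-\epsilon)\ln\frac{y_0-\epsilon}{1-\epsilon}-\frac{r^*-y_0}{r^*}=\epsilon f(r^*).$$
Thus $f(r^*)>1.56>f(11)$, and
$$\hat r_j\ge\frac{r^*}{\max(\beta,1)}>\frac{11}{1.45}>7.5.$$
This completes the proof of (7).

*5) Time sharing.* Let $\mathcal S\subset\mathbb R^{K+1}$ be the closed convex hull of the pairs $(\rho,p)$ such that, for some configuration $c$, we have $p\ge p(c)$ and $\rho_k\le I_k(c)$ for all $k$.

If $(R-s\mathbf 1,P)\notin\mathcal S$, strict separation gives $\mu\ge0$ and $\lambda\ge0$ for which (7) fails for all $c$ by a fixed positive amount. Since $p(c)\ge0$, it still fails after a small increase of $\lambda$. This is a contradiction.

Hence finite mixtures of configurations achieve rates at least $R_k-s-o(1)$ with power at most $P+o(1)$. A vanishing silent slot removes the excess power. Mutual informations are nonnegative, so $((R_k-s)^+)_k\in\mathcal R_{\rm TS}$.

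### D. Optimality of the Constant

A PAM of variance $p$ is supported on an interval of length $(M-1)d\le\sqrt{12p}$. Conditioning on the other users' independent symbols cannot decrease $I_1(c)$. Lemma 6 in Appendix A therefore gives
$$I_1(c)\le\ln\big(1+e^{-s}\sqrt{p(c)/N_1}\big).$$
This bound is increasing and concave in $p(c)$. Every point of $\mathcal R_{\rm TS}$ thus satisfies $R_1\le\ln(1+e^{-s}\sqrt{P/N_1})$. However, $\mathcal C$ contains a point with $R_1=\frac12\ln(1+P/N_1)$. The difference tends to $s$ as $P/N_1\to\infty$. ∎

## V. Proof of Theorem 2

### A. Achievability

We use nested PAM without guards, as in [3], [6]. Given $z_0,\dots,z_K$ in (1), choose
$$d_k^2=12(z_{k-1}+N_k),\qquad M_k=\Big\lfloor\sqrt{\tfrac{z_k+N_k}{z_{k-1}+N_k}}\Big\rfloor,\qquad\gamma_k=0.$$
For $j>k$ we have $M_k^2d_k^2\le12(z_k+N_k)\le d_j^2$, so the active users form a stack. Also, $\mathrm{Var}(\mathsf X_k)\le z_k-z_{k-1}$, so the power is at most $P$.

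By construction, $R_k<\ln(M_k+1)$. A silent user therefore loses less than $\ln2$.

For an active user, add independent Gaussian noise at its receiver until $v=d_k^2/12$. This can only lower its rate. Now $1+x=M_k^2$, $G=0$ and $q=e^{-\pi^2/6}$. By (13), $\mathbb E\cos\omega\mathsf E\le q$. Jensen's inequality gives
$$\Psi\le\ln\Big(1+2q^2+2\sum_{n\ge2}q^{n^2}\Big)<0.075.$$
By Lemma 2, the loss is less than $\ln\frac32+s+0.075<\ln2$.

### B. Converse

Fix $\Delta<\frac12\ln2$. Take $P=1$, and fix $N_2=\dots=N_K$ so small that $\Delta<\frac12\ln(2(1-N_2))$. Let $N_1\to0$. With $z_1=(1-N_2)/2$ and $z_2=1$, the region $\mathcal C$ contains a point with
$$R_2=\tfrac12\ln2,\qquad R_1=\tfrac12\ln\Big(1+\frac1{N_1}\Big)+\tfrac12\ln\frac{1-N_2}{2}+o(1).$$

Suppose that $\mathcal R_0$ is within $\Delta$ of $\mathcal C$ for all small $N_1$. Configurations approaching $(R_1-\Delta,R_2-\Delta)$ have $I_2$ bounded away from zero. Hence $\mathrm{Var}(\mathsf X_2)\ge\nu$ for some $\nu>0$ independent of $N_1$.

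For any such PAM and any $\delta>0$,
$$\Pr(0<|\mathsf X_2|\le2\delta)\le\frac{8\delta}{M_2d_2}\le\frac{8\delta}{\sqrt{12\nu}}.$$
Take $\delta=N_1^{1/4}$. Thresholding $\mathsf X_2+\mathsf Z_1$ at $\pm\delta$ then recovers $\mathrm{sgn}(\mathsf X_2)\in\{-1,0,1\}$ with vanishing error probability, uniformly in the PAM. Each sign value has probability at most $1/2$, so Fano's inequality gives $I(\mathsf X_2;\mathsf X_2+\mathsf Z_1)\ge\ln2-o(1)$.

Conditioning on $\mathsf X_3,\dots,\mathsf X_K$ and applying the chain rule, we obtain
$$I_1\le\tfrac12\ln(1+1/N_1)-\ln2+o(1).$$
Thus $R_1-I_1\ge\frac12\ln(2(1-N_2))-o(1)$, which exceeds $\Delta$ by a fixed amount for small $N_1$. This is a contradiction. ∎

## VI. Conclusion

Under a block-average power constraint, time-shared uniform PAM with TIN has the same worst-case per-user gap on the $K$-user GBC as on a point-to-point link, namely $\frac12\log_2\frac{\pi e}6$ bit. Without TS, the worst-case gap for $K\ge2$ lies between half a bit and one bit. Its exact value remains open, as does the best constant when all slots must use the same power.

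## Appendix A

The first lemma is a special case of [12, Thm. 1.7]. We include a short proof.

**Lemma 5.** Let $\mathsf A$ take finitely many real values, and suppose that $\mathsf A'$ and $\mathsf A-\mathsf A'$ are nondecreasing functions of $\mathsf A$. If $\mathsf Z\sim\mathcal N(0,N)$ is independent of $\mathsf A$, then $h(\mathsf A+\mathsf Z)\ge h(\mathsf A'+\mathsf Z)$.

*Proof.* For $t\in[0,1]$, let $\mathsf A_t=\mathsf A'+t(\mathsf A-\mathsf A')$ and $\mathsf Y_t=\mathsf A_t+\mathsf Z$. The logarithmic derivative of the density of $\mathsf Y_t$ at $y$ is $(\mathbb E[\mathsf A_t\mid\mathsf Y_t=y]-y)/N$. Hence
$$\frac{d}{dt}h(\mathsf Y_t)=\frac1N\,\mathbb E\big[(\mathsf A-\mathsf A')(\mathsf Y_t-\mathbb E[\mathsf A_t\mid\mathsf Y_t])\big]=\frac1N\,\mathbb E\,\mathrm{Cov}(\mathsf A-\mathsf A',\mathsf A_t\mid\mathsf Y_t).$$
Two nondecreasing functions of one variable have nonnegative covariance, so this derivative is nonnegative. ∎

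**Lemma 6** (McKellips [13]; see [14, Eq. (12)])**.** If $\mathsf A$ is supported on an interval of length $w$ and $\mathsf Z\sim\mathcal N(0,N)$ is independent of it, then
$$I(\mathsf A;\mathsf A+\mathsf Z)\le\ln\big(1+w/\sqrt{2\pi eN}\big).$$

## Appendix B

We prove Lemma 3. Put $\varphi_n=\mathbb E\cos n\omega\mathsf E$. Jacobi's triple product states that
$$\vartheta(t)=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\omega t+q^{4j-2}).$$
Expanding the logarithm and taking expectations gives
$$\Psi=\sum_{n\ge1}\frac{2(-1)^{n-1}q^n\varphi_n-q^{2n}}{n(1-q^{2n})}.\tag{12}$$

*1) Characteristic functions.* At frequency $n\omega$, the characteristic function of $\mathrm{PAM}(J,\delta)$ is $\chi_J(nt)$, where $t=J\delta/\tilde d$ and
$$\chi_J(t)=\frac{\sin\pi t}{J\sin(\pi t/J)}.$$
Its ratio to the characteristic function of a Gaussian with the same variance is $\kappa_J(nt)$, where
$$\kappa_J(t)=\chi_J(t)\,e^{\pi^2t^2(1-J^{-2})/6}=\frac{\Gamma(t)}{\Gamma(t/J)},\qquad\Gamma(t):=\prod_{j\ge1}\Big(1-\frac{t^2}{j^2}\Big)e^{t^2/j^2}.$$
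Each factor of $\Gamma$ is nonnegative and decreasing on $[0,1]$, and $\kappa_J$ is the product of the factors with $J\nmid j$. Thus $\kappa=\kappa_2$ decreases on $[0,1]$, and
$$0\le\kappa_J(t)\le\kappa(t)\le1\qquad(0\le t\le1,\ J\ge2).\tag{13}$$
Likewise, for $1\le t\le2$ and $J\ge3$,
$$|\kappa_J(t)|\le|\kappa_3(t)|=\tfrac13\big|1+2\cos\tfrac{2\pi t}3\big|\,e^{4\pi^2t^2/27}<25.\tag{14}$$
The maximum of the last function is about $24.2$, attained near $t=1.84$.

The error $\mathsf E$ is a sum of a Gaussian and independent PAMs, so
$$\varphi_n=q^{n^2}\prod_i\kappa_{J_i}(nt_i).$$
The parameters $t_i$ are as follows:

- The term $-\gamma\mathsf X$ has $t=M\gamma/(1+\gamma)\le1/2$.
- The layer just below has $t=u:=M'd'/\tilde d\in[u_0,1]$.
- Every lower layer has $t\le u/M'$.

If there is no lower layer, put $u=0$. In the tight case $u\ge100/121$. We will also use
$$\omega^2D'/2=\frac{\pi^2}{6}\Big(\frac u{M'}\Big)^2.$$

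*2) First coefficient.* By (13), $\varphi_1\le q\,\kappa(u_0)$.

*3) Second coefficient.* We show that $-\varphi_2\le\eta$. All factors other than $\kappa_{M'}(2u)$ lie in $[0,1]$. If $u\le1/2$, then $\varphi_2\ge0$. If $u>1/2$ and $M'\ge3$, then (14) gives $-\varphi_2\le25q^4$.

It remains to treat $M'=2$ and $u>1/2$. Here $-\kappa_2(2u)=|\cos\pi u|\,e^{\pi^2u^2/2}$, which increases with $u$.

- If $\gamma=0.1$, then (5) gives $u\le100/121$. Hence $-\varphi_2\le24.9q^4$.
- If $q^2\le0.025$, then $-\varphi_2\le e^{\pi^2/2}q^4<0.091$.
- In the tight case, (5) gives
$$|\varphi_2|\le|\cos\pi u|\,e^{-2\omega^2(v-V')}\le|\cos\pi u|\,e^{-\pi^2u^2/3}<0.091.$$
The last function decreases on $[100/121,1]$ and is below $0.0905$ at the left endpoint.

*4) Third coefficient.* We show that $|\varphi_3|\le1/4$. In every case, $|\varphi_3|\le e^{-9\omega^2N/2}$.

In the loose case, Lemma 1 gives $N\ge(1-b)v\ge0.13v$. Also, $x\le m$ gives $\omega^2v/2\ge\pi^2/(6\cdot1.21)$. Hence $|\varphi_3|<0.21$.

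In the tight case with $M'=2$, Lemma 1 and (5) give $N\ge v-V'-D'\ge D'$. Hence $|\varphi_3|\le e^{-3\pi^2u^2/8}<0.09$.

In the tight case with $M'\ge3$, (13) applies at frequency $3\omega$ to all layers below the primed one. We bound the characteristic function of $\gamma\mathsf X$ by one and use (4) to get
$$|\varphi_3|\le|\chi_{M'}(3u)|\exp\Big(-1.29\,\frac{\pi^2}6\Big(\frac{3u}{M'}\Big)^2\Big).$$
For $M'=3$, the exponential is below $0.235$. For $M'=4$, the two factors are below $0.354$ and $0.443$. For $M'\ge5$, the first factor is at most $1/(5\sin(3\pi/5))<0.211$.

*5) Summation.* We insert these bounds in (12), using $q^2\le0.066$ and $|\varphi_n|\le1$.

- The term $n=1$ is at most $q^2(2\kappa(u_0)-1)/(1-q^2)$.
- The term $n=4$ is at most $q^4/(2(1-q^8))$, which is cancelled by the part $-q^4/(2(1-q^4))$ of the term $n=2$. These two terms therefore total at most $\eta q^2/(1-q^4)\le\eta q^2+0.002q^3$.
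- The term $n=3$ is at most $0.167q^3$.
- The terms $n\ge5$ total at most $0.4q^5/((1-q)(1-q^{10}))\le0.036q^3$.

Adding these bounds gives (6). ∎
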